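\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}

\title{Dihedral Formation Control on Cycle Graphs\\ at a Rate Independent of the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martinez and Zelazo showed that $n$ integrator agents with a common frame and $n-1$ links can reach the nearest $\C_{nv}$-symmetric configuration. Their law converges at rate $O(n^{-2})$. We give a memoryless linear law with the same links, the same limit and a smaller gain, whose rate is $1$ for every $n$. Each agent uses its own index and mirror line. Among local linear laws with this limit whose unit step is nonexpansive, the rate is optimal up to a factor $1+O(\log n/n)$. The settling time to accuracy $\epsilon$ falls from $\Omega(n^2\log(1/\epsilon))$ to $O(n+\log(1/\epsilon))$, the optimal order for memoryless laws of bounded gain. With a single anchored agent we obtain the rate $1/(2n)$. For a transitive point group in $\R^d$ on a long path, a nonexpansive linear law can finish in finitely many rounds exactly when the symmetric configurations have dimension at most $d/2$. Under that condition, and with unrestricted gain, the minimum number of rounds on any tree is its diameter.
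\end{abstract}

\section{Introduction}

Formation control asks a multi-agent system (MAS) to assume a spatial pattern while each agent interacts with only a few others. Distance and bearing schemes specify the pattern through a rigid graph, which in the plane has at least $2n-3$ edges \citep{Krick,ZhaoZelazo}. Recent nonlinear schemes work on trees, and do so without a common orientation \citep{ZhaoWu,Bautista}. They steer the agents to a shape of prescribed size.

Symmetry gives another route to sparse networks, and it lets the team choose the size. Consensus with point-group weights was studied by \citet{Chen}, and \citet{Forced} combined symmetry with distance constraints. \citet{MZa} used rotations alone on a spanning tree of the cycle $C_n$. Our starting point is the main theorem of \citet{MZb}. It states that reflection constraints on such a tree, with one agent anchored to its mirror, drive the team exponentially to the orthogonal projection of its initial state onto the $\C_{nv}$-symmetric configurations.

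Sparsity has a cost in speed. The rate in that theorem is at most $\pi^2/n^2$. Scaling up the gains only changes the unit of time. Copying a leader along the chain is fast, but it loses the projection, which is an average over all agents. The question is therefore how fast the projection can be reached with bounded gain.

The closest results concern distributed averaging. Symmetric weights on a path need time of order $n^2$ \citep{Boyd}. Nonreversible lifts \citep{DHN,Robichon} and momentum \citep{Olshevsky} improve the rate to order $1/n$. Exact averaging in finite time is possible with stored histories \citep{Sundaram}, with time-varying weights \citep{Hendrickx}, or with large, suitably initialized lifts \citep{Apers}. The agents considered here have no state other than their positions, and these are arbitrary at the start.

This work uses the displacement of an agent from its mirror line as working memory. The contributions are as follows.
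\begin{itemize}
\item[i)] With only the reflection errors and the single anchor of \citet{MZb}, a law of gain at most $2$ attains the rate $1/(2n)$ (Theorem~\ref{th:anchor}).
\item[ii)] If every agent uses its own index and mirror line, a law of gain at most $2$ attains the rate $1$. Its sampled version reaches the projection exactly in $2n-1$ rounds (Theorem~\ref{th:main}, our main result).
\item[iii)] The constant $1$ is asymptotically the best rate for nonexpansive linear laws. The settling time has the best order among all memoryless laws of bounded gain, including nonlinear and time-varying ones (Theorem~\ref{th:opt}).
\item[iv)] For transitive point groups in $\R^d$ and long paths, we determine when nonexpansive finite-time convergence is possible (Theorem~\ref{th:threshold}). It is possible for $\C_{nv}$, and impossible for $\C_n$ when $n\ge5$. For the same groups, if the gain is unrestricted, a memoryless law finishes on any tree in as many rounds as the diameter (Theorem~\ref{th:tree}).
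\end{itemize}
Two ingredients of ii) have precedents. The weights $k/(k+1)$ occur in the perfect shuffles by adjacent lazy swaps of \citet{Angel}. The closed loop is a discrete relative of the wave equation with damping proportional to $1/x$, whose solutions vanish in finite time \citep{Castro}.

\paragraph*{Notations}
The agents are $\V=\{1,\dots,n\}$ with $n\ge3$. Norms are Euclidean or spectral, $\one$ is the all-one vector, $\ee_k$ is a standard basis vector, and $J$ is the planar rotation by $\pi/2$. The incidence matrix $E\in\R^{n\times(n-1)}$ of the path $1,\dots,n$ is defined by $(E^Tx)_k=x_k-x_{k+1}$, and its unsigned version by $(\bar E^Ty)_k=y_k+y_{k+1}$. The matrix $E^TE$ has eigenvalues $4\sin^2(j\pi/2n)$, $1\le j<n$, and determinant $n$.

\section{Preliminaries}

We first choose coordinates in which symmetry becomes agreement.

\subsection{Symmetry in Frameworks}

\begin{definition}
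Let a finite group $\Gamma$ act transitively on $\V$, and let $\tau:\Gamma\to O(\R^d)$ be a homomorphism. The space of \emph{$\tau(\Gamma)$-symmetric configurations} is
\[
\F=\{p\in\R^{dn}\mid \tau(\gamma)p_i=p_{\gamma(i)}\text{ for all }\gamma\in\Gamma,\ i\in\V\}.
\]
We write $\Pi$ for the orthogonal projection onto $\F$, and assume that $r:=\dim\F\ge1$.
\end{definition}

\begin{lemma}\label{lem:coord}
Each $p_i$ has orthonormal coordinates $(x_i,y_i)\in\R^r\times\R^{d-r}$ in which $\F=\{x_1=\dots=x_n,\ y=0\}$.
\end{lemma}
\begin{proof}
Let $U\subseteq\R^d$ be the subspace fixed by the stabilizer of agent $1$. Choose $g_i\in\Gamma$ with $g_i(1)=i$, and put $S_i=\tau(g_i)$. If $p\in\F$, then $p_1\in U$ and $p_i=S_ip_1$. Conversely, $g_{\gamma(i)}^{-1}\gamma g_i$ fixes agent $1$, so $\tau(\gamma)S_iq=S_{\gamma(i)}q$ for $q\in U$. Thus $\F=\{(S_iq)_i\mid q\in U\}$. Take for $x_i$ and $y_i$ the components of $S_i^Tp_i$ in orthonormal bases of $U$ and $U^\perp$.
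\end{proof}

Hence $\Pi$ replaces each $x_i$ by the mean $\bar x$ and each $y_i$ by zero.

\subsection{Dihedral Symmetry of the Cycle}

Let $\C_{nv}$ act on $C_n$ and on $\R^2$ as the symmetry group of a regular $n$-gon labeled counterclockwise. Then $d=2$ and $r=1$. Let $\hat\ell_i$ be the unit vector towards vertex $i$, and let $\hat n_i=J\hat\ell_i$. We use the coordinates
\[
p_i=x_i\hat\ell_i+y_i\hat n_i .
\]
The self reflection $\tau(\gamma_i)$ fixes $\hat\ell_i$ and negates $\hat n_i$. For adjacent agents, the reflection $\tau(\gamma_{ji})$ that exchanges $j$ and $i$ sends $\hat\ell_j$ to $\hat\ell_i$ and $\hat n_j$ to $-\hat n_i$. With $\delta=E^Tx$ and $\sigma=\bar E^Ty$, the \emph{reflection errors} $\Delta_{ij}=\tau(\gamma_{ji})p_j-p_i$ are therefore
\begin{equation}\label{eq:err}
\Delta_{i,i+1}=-\delta_i\hat\ell_i-\sigma_i\hat n_i,\qquad
\Delta_{i,i-1}=\delta_{i-1}\hat\ell_i-\sigma_{i-1}\hat n_i .
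\end{equation}

\section{Fast Symmetry-Based Formation Control for $C_n$}

After stating the problem, we recall the gradient law and show why it is slow. We then accelerate it in two stages and prove that the second stage is optimal. The group is $\C_{nv}$ unless stated otherwise.

\subsection{Problem Setup}

The agents obey
\begin{equation}\label{eq:int}
\dot p_i(t)=u_i(t),\qquad i\in\V,
\end{equation}
and, as in \citet{MZb}, know their positions in a common frame. The interaction graph $\G_I$ is a spanning tree of $C_n$, which we label as the path $1,\dots,n$. The error is $\tilde p(t)=p(t)-\Pi p(0)$. For $0<\epsilon<1$, the \emph{settling time} is
\[
T(\epsilon)=\inf\{T\ge0 \mid \|\tilde p(t)\|\le\epsilon\|\tilde p(0)\|\text{ for all }t\ge T\text{ and all }p(0)\}.
\]

\begin{definition}\label{def:laws}
A linear law $u=-Ap$ is \emph{admissible} if $e^{-At}\to\Pi$ and the block $A_{ij}$ vanishes whenever $i\ne j$ are not adjacent in $\G_I$. Then $A\Pi=\Pi A=0$, so $A$ restricts to a map $A_\perp$ of $\F^\perp$.
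\begin{itemize}
\item[i)] The \emph{gain} is $\|A\|$. The \emph{rate} $\rho(A)>0$ is the least real part of an eigenvalue of $A_\perp$.
\item[ii)] The law is \emph{nonexpansive} if $\|I-A\|\le1$.
\item[iii)] The law is \emph{deadbeat in $m$ rounds} if $(I-A)^k=\Pi$ for all $k\ge m$.
\end{itemize}
\end{definition}

The last two notions refer to the sampled implementation. Holding $u=-Ap(k)$ on $[k,k+1)$ gives $p(k+1)=(I-A)p(k)$. A nonexpansive law has gain at most $2$, and every admissible symmetric $A$ of gain at most $2$ is nonexpansive. The identity in iii) forces $A\Pi=\Pi A=0$ and makes all eigenvalues of $A_\perp$ equal to $1$, so it implies $e^{-At}\to\Pi$.

\begin{lemma}\label{lem:lap}
For any $d$ and $r$, the $x$--$x$ block of an admissible matrix on the path is $BWB^T$, where $B=E\otimes I_r$ and $W=\diag(W_1,\dots,W_{n-1})$ with $W_k\in\R^{r\times r}$.
\end{lemma}
\begin{proof}
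This block, say $L$, is block tridiagonal. Since $A\Pi=\Pi A=0$, its block rows and block columns sum to zero. Comparing row $k$ with column $k$, for $k=1,2,\dots$ in turn, gives $L_{k,k+1}=L_{k+1,k}=:-W_k$. The row sums then determine the diagonal blocks.
\end{proof}

\subsection{Gradient Formation Control}

\begin{theorem}[{\citealp[Theorem 3]{MZb}}]\label{th:old}
Let $u_i=\sum_{j}\Delta_{ij}$, summed over the neighbors of $i$ in $\G_I$, and add the term $\tau(\gamma_i)p_i-p_i$ for one anchored agent. Then $p(t)\to\Pi p(0)$ exponentially for every $p(0)$.
\end{theorem}

By \eqref{eq:err}, this law gives $\dot x=-EE^Tx$. Its gain is thus at least $3$, and its rate is at most $\pi^2/n^2$. Neither other weights nor more anchors help, as long as the law is the gradient of a quadratic potential. The argument adapts \citet{Boyd}.

\begin{proposition}\label{prop:grad}
An admissible law with $A=A^T$ and gain $g$ satisfies
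\[
\rho(A)\le \frac{g\pi^2}{2n^2},\qquad T(\epsilon)\ge\frac{2n^2}{g\pi^2}\ln\frac1\epsilon .
\]
\end{proposition}
\begin{proof}
We have $0\preceq A\preceq gI$, so the scalars in Lemma~\ref{lem:lap} satisfy $|W_k|\le\|A-\frac g2I\|\le g/2$. Let $x\perp\one$ be a unit eigenvector of $EE^T$ with eigenvalue $4\sin^2(\pi/2n)$. Then $p=(x,0)\in\F^\perp$ and $p^TAp\le\frac g2\|E^Tx\|^2\le g\pi^2/(2n^2)$. For symmetric $A$, $T(\epsilon)=\ln(1/\epsilon)/\rho(A)$.
\end{proof}

\subsection{Acceleration with a Single Anchor}

The first improvement uses the same signals as Theorem~\ref{th:old}, with agent $1$ as the anchor. Each agent turns its two reflection errors by almost a right angle, in opposite senses. Put $\kappa=1/(2n)$, $w_1=2/3$ and $w_2=\dots=w_{n-1}=1/2$, and define
\begin{equation}\label{eq:anchor}
\begin{aligned}
u_1&=w_1\hat\ell_1\hat\ell_1^T(\kappa I-J)\Delta_{12}+\tfrac12\big(\tau(\gamma_1)p_1-p_1\big),\\
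u_i&=w_i(\kappa I-J)\Delta_{i,i+1}+w_{i-1}(\kappa I+J)\Delta_{i,i-1},\qquad i\ge2.
\end{aligned}
\end{equation}
Here and below, terms that refer to a missing neighbor are omitted.

\begin{theorem}\label{th:anchor}
For the agents \eqref{eq:int} on the path $\G_I$, the law \eqref{eq:anchor} is admissible and has gain at most $2$. For every $p(0)$,
\[
\|\tilde p(t)\|\le3e^{-t/(2n)}\|\tilde p(0)\| .
\]
\end{theorem}
\begin{proof}
Let $y'=(y_2,\dots,y_n)$, let $F$ be $\bar E$ without its first row, and let $Z=\frac12\diag(w_k)$. By \eqref{eq:err},
\[
\dot x=-2EZ(\kappa\delta+\sigma),\qquad \dot y'=-2FZ(\kappa\sigma-\delta),\qquad\dot y_1=-y_1,
\]
where $\sigma=F^Ty'+y_1\ee_1$. In particular $\bar x$ is constant. Put $X=EZ^{1/2}$, $Y=FZ^{1/2}$ and $\xi=(x-\bar x\one,y')$. Then $\dot\xi=-K\xi-\beta y_1$, with
\[
K=2\begin{bmatrix}\kappa XX^T&XY^T\\-YX^T&\kappa YY^T\end{bmatrix},\qquad
\beta=\frac23\begin{bmatrix}E\ee_1\\\kappa F\ee_1\end{bmatrix},\qquad\|\beta\|^2=\frac49(2+\kappa^2)\le1 .
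\]

The weights were chosen so that $E^TE+F^TF=\diag(3,4,\dots,4)=Z^{-1}$, that is, $X^TX+Y^TY=I$. Let $o_j$ be orthonormal eigenvectors of $X^TX$, with eigenvalues $c_j$. Since $Z\succeq I/4$ and $E^TE\succeq4n^{-2}I$, we have $c_j\ge n^{-2}$. The matrix $F^{-1}$ is triangular with nonzero entries $\pm1$, so $\|F^{-1}\|^2\le n^2/2$ and $1-c_j\ge1/(2n^2)$. One of $c_j$ and $1-c_j$ is at least $1/2$, and hence
\[
\kappa\le\omega_j:=\sqrt{c_j(1-c_j)}\le\tfrac12 .
\]

The vectors $(Xo_j/\sqrt{c_j},0)$ and $(0,Yo_j/\sqrt{1-c_j})$ form an orthonormal basis of the space $\one^\perp\times\R^{n-1}$ in which $\xi$ evolves. In this basis $K$ is block diagonal, with blocks
\[
2\begin{bmatrix}\kappa c_j&\omega_j\\-\omega_j&\kappa(1-c_j)\end{bmatrix}
=\kappa I+2\begin{bmatrix}a_j&\omega_j\\-\omega_j&-a_j\end{bmatrix},\qquad a_j=\kappa(c_j-\tfrac12).
\]
The flow of the last matrix preserves the form $\omega_j(v_1^2+v_2^2)+2a_jv_1v_2$. As $|a_j|\le\omega_j/2$, this form lies between $\frac12\omega_j\|v\|^2$ and $\frac32\omega_j\|v\|^2$. Thus $\|e^{-Kt}\|\le\sqrt3e^{-\kappa t}$ on that space. Variation of constants, with $1/(1-\kappa)\le6/5$, gives
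\[
\|\xi(t)\|\le\sqrt3e^{-\kappa t}\big(\|\xi(0)\|+\tfrac65|y_1(0)|\big).
\]
By Cauchy--Schwarz, $\|\tilde p(t)\|^2=\|\xi(t)\|^2+y_1(t)^2\le\big(3\cdot\frac{61}{25}+1\big)e^{-2\kappa t}\|\tilde p(0)\|^2$, and the constant is below $9$. Finally $\|K\|\le1+2\kappa\le4/3$, so the squared gain is at most $\|K\|^2+\|\beta\|^2+1<4$.
\end{proof}

\subsection{A Rate Independent of $n$}

We now let every agent use its self reflection. This requires no further measurement, since the mirror of an agent is the mirror of an incident edge turned by $\pm\pi/n$. Put
\[
s_k=\frac{k}{k+1},\qquad \hat a_i=\frac{\hat\ell_i+\hat n_i}{\sqrt2},\qquad\hat b_i=\frac{\hat\ell_i-\hat n_i}{\sqrt2}.
\]
Agent $i$ computes a point $q_i$ from one component of each reflection error. It then moves towards a weighted mean of $q_i$ and its mirror image:
\begin{equation}\label{eq:main}
\begin{aligned}
q_i&=p_i+s_{2i}\,\hat a_i\hat a_i^T\Delta_{i,i+1}+s_{2i-2}\,\hat b_i\hat b_i^T\Delta_{i,i-1},\\
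u_i&=(1-s_{2i-1})\,q_i+s_{2i-1}\,\tau(\gamma_i)q_i-p_i .
\end{aligned}
\end{equation}

To write the closed loop, use the orthonormal coordinates $z_{2i-1}=\hat b_i^Tp_i$ and $z_{2i}=\hat a_i^Tp_i$. In them $\F=\spn\{\one\}\subset\R^{2n}$. By \eqref{eq:err},
\[
\hat a_i^T\Delta_{i,i+1}=z_{2i+1}-z_{2i},\qquad \hat b_i^T\Delta_{i,i-1}=z_{2i-2}-z_{2i-1},
\]
so a link carries one scalar in each direction. Moreover, $\tau(\gamma_i)$ exchanges $z_{2i-1}$ and $z_{2i}$. Define
\[
G_k=I-s_k(\ee_k-\ee_{k+1})(\ee_k-\ee_{k+1})^T,\qquad
M=(G_1G_3\cdots G_{2n-1})(G_2G_4\cdots G_{2n-2}).
\]
The first line of \eqref{eq:main} applies the even factors and the second applies the odd ones. The closed loop is therefore $\dot z=-(I-M)z$.

\begin{lemma}\label{lem:nil}
We have $\|M\|\le1$, and $M^k=\Pi$ for all $k\ge2n-1$.
\end{lemma}
\begin{proof}
Each $G_k$ is symmetric, fixes $\one$, and has eigenvalues $1$ and $1-2s_k\in(-1,0]$. So $\|M\|\le1$ and $M\one=\one$. It remains to show that $M^{2n-1}$ vanishes on $\one^\perp$.

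The Helmert vectors $h_k=\ee_1+\dots+\ee_k-k\ee_{k+1}$, $1\le k\le2n-1$, form a basis of $\one^\perp$. Put $h_0=0$. The vector $\ee_k-\ee_{k+1}=(h_k-h_{k-1})/k$ has inner product $k+1$ with $h_k$, and is orthogonal to $h_j$ for $j\notin\{k-1,k\}$. Hence $G_k$ fixes those $h_j$, and
\[
G_kh_k=h_{k-1},\qquad G_kh_{k-1}\in\spn\{h_{k-1},h_k\}.
\]
Factors of equal parity act on disjoint pairs of basis vectors. Applying the even factors and then the odd ones gives $Mh_{2n-1}=h_{2n-2}$ and, for $1\le j\le n-1$,
\[
Mh_{2j}=h_{2j-2},\qquad Mh_{2j-1}\in\spn\{h_{2j-2},h_{2j},h_{2j+1}\}.
\]
Thus $M$ maps each member of the list
\[
h_1,\ h_3,\ \dots,\ h_{2n-1},\ h_{2n-2},\ \dots,\ h_4,\ h_2
\]
into the span of the later members. The list has length $2n-1$, which proves the claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
For the agents \eqref{eq:int} on the path $\G_I$, the law \eqref{eq:main} is admissible, nonexpansive, and deadbeat in $2n-1$ rounds. Its gain is at most $2$ and its rate is $1$. For every $p(0)$, the norm $\|\tilde p(t)\|$ is nonincreasing, and
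\begin{equation}\label{eq:poisson}
\|p(t)-\Pi p(0)\|\le e^{-t}\sum_{k=0}^{2n-2}\frac{t^k}{k!}\;\|p(0)-\Pi p(0)\| .
\end{equation}
Furthermore, with $\Lambda=\ln(1/\epsilon)$,
\[
T(\epsilon)\le2n+2\sqrt{n\Lambda}+2\Lambda\le3(n+\Lambda).
\]
\end{theorem}
\begin{proof}
The first two sentences follow from Lemma~\ref{lem:nil} and the remarks after Definition~\ref{def:laws}. Work in the coordinates $z$. The error lies in $\F^\perp$ and obeys $\dot{\tilde p}=(M-I)\tilde p$, so $\frac{d}{dt}\|\tilde p\|^2=2\tilde p^T(M-I)\tilde p\le0$. Also,
\[
\tilde p(t)=e^{-t}e^{tM}\tilde p(0)=e^{-t}\sum_{k=0}^{2n-2}\frac{t^k}{k!}M^k\tilde p(0),
\]
which gives \eqref{eq:poisson}.

Let $t=2n+a$ with $a\ge0$, and let $\theta=a/t$. Since $e^{-\theta}\le1-\theta+\theta^2/2$,
\[
e^{-t}\sum_{k\le2n}\frac{t^k}{k!}\le e^{2n\theta+t(e^{-\theta}-1)}\le e^{-a^2/(2t)} .
\]
If $a\ge2\sqrt{n\Lambda}+2\Lambda$, then $a(a-2\Lambda)\ge4n\Lambda$. This says $a^2\ge2t\Lambda$, so the right side is at most $\epsilon$.
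\end{proof}

\begin{example}
For $n=3$, the sampled law reaches the equilateral triangle in five rounds. One trajectory of $z$ is
\[
\begin{gathered}
(60,0,0,0,0,0)\to(30,30,0,0,0,0)\to(20,20,5,15,0,0)\to(15,15,6,12,2,10)\\
\to(12,12,6,10,10,10)\to(10,10,10,10,10,10).
\end{gathered}
\]
For $n=100$ and $\epsilon=10^{-6}$, the law of Theorem~\ref{th:old} has $T(\epsilon)>13900$. The bounds above give $T(\epsilon)<3000$ for \eqref{eq:anchor} and $T(\epsilon)<303$ for \eqref{eq:main}, although both have a smaller gain.
\end{example}

\subsection{Optimality}

The rate is limited by a determinant inequality. We prove it for general $d$ and $r$, because it is needed again in Section~\ref{sec:groups}.

\begin{proposition}\label{prop:det}
Every admissible nonexpansive law on the path satisfies
\[
|\det A_\perp|\le(6n)^r\,2^{(d-2r)n}.
\]
\end{proposition}
\begin{proof}
The condition $\|I-A\|\le1$ is equivalent to
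\begin{equation}\label{eq:coco}
\|Ap\|^2\le2p^TAp\qquad\text{for all }p.
\end{equation}
As $A_\perp$ is invertible, $p^TAp>0$ for nonzero $p\in\F^\perp$. Split $\F^\perp$ into the subspaces $\{\sum_ix_i=0,\ y=0\}$ and $\{x=0\}$, and let $A_{xx},A_{xy},A_{yx},A_{yy}$ be the corresponding blocks of $A_\perp$. Then $A_{xx}$ is invertible, and
\[
\det A_\perp=\det A_{xx}\,\det S,\qquad S=A_{yy}-A_{yx}A_{xx}^{-1}A_{xy}.
\]

We first bound $\det S$. For $p=(-A_{xx}^{-1}A_{xy}y,\,y)$ we have $Ap=(0,Sy)$, so \eqref{eq:coco} gives $\|Sy\|^2\le2y^TSy$. Hence $\|S\|\le2$ and
\begin{equation}\label{eq:detS}
|\det S|\le2^{(d-r)n}.
\end{equation}

By Lemma~\ref{lem:lap}, $A_{xx}$ is the restriction of $BWB^T$ to the range of $B$. Therefore
\begin{equation}\label{eq:detX}
\det A_{xx}=\det(WB^TB)=n^r\det W,
\end{equation}
and $W$ is invertible. Let $H=\diag(H_k)$ be the symmetric part of $W^{-1}$. Apply \eqref{eq:coco} to $p=(x,0)$ and put $\phi=WB^Tx$. This gives
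\[
\|B\phi\|^2\le\|Ap\|^2\le2(B^Tx)^T\phi=2\phi^TH\phi .
\]
Here $\phi$ ranges over all of $\R^{r(n-1)}$, and $B$ is injective. So $H\succ0$ and $\|BH^{-1/2}\|^2\le2$, which means $BH^{-1}B^T\preceq2I$.

Test the last inequality on $x_i=(-1)^i\ee_j$, with $\ee_j\in\R^r$. We obtain $4\sum_k\ee_j^TH_k^{-1}\ee_j\le2n$. Summing over $j$ gives $\operatorname{tr}H^{-1}\le rn/2$. By the inequality of arithmetic and geometric means,
\[
\det H^{-1}\le\Big(\frac{n}{2(n-1)}\Big)^{r(n-1)}\le\big(e\,2^{1-n}\big)^r\le6^r2^{-rn}.
\]
Finally, $W^{-1}=H^{1/2}(I+\Omega)H^{1/2}$ with $\Omega$ skew-symmetric, and $\det(I+\Omega)\ge1$. Thus $|\det W|\le\det H^{-1}$, which is the Ostrowski--Taussky inequality. Combining this with \eqref{eq:detS} and \eqref{eq:detX} completes the proof.
\end{proof}

For the settling time we allow a much larger class. In a \emph{local law of gain $g$}, the state $\xi_i$ of agent $i$ consists of $p_i$ and possibly internal variables with prescribed initial values. The closed loop is $\dot\xi=f(t,\xi)$, where $f$ is piecewise continuous in $t$ and $g$-Lipschitz in $\xi$. Each $f_i$ depends only on $t$ and on the states of $i$ and its neighbors. The law is \emph{memoryless} if $\xi=p$.

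\begin{theorem}\label{th:opt}
For the agents \eqref{eq:int} on the path $\G_I$ and the group $\C_{nv}$, the following hold.
\begin{itemize}
\item[i)] The supremum $\rho_n^\star$ of the rates of admissible nonexpansive laws satisfies
\[
1\le\rho_n^\star\le(6n)^{1/(2n-1)}=1+O(\log n/n).
\]
\item[ii)] Let $\epsilon\le1/8$. Every local law of gain $g$ has $T(\epsilon)\ge n/(24g)$. If it is memoryless, then also $T(\epsilon)\ge\ln(1/\epsilon)/g$.
\end{itemize}
Consequently, for $\epsilon\le1/8$, the best settling time of a memoryless local law of gain $2$ is $\Theta(n+\ln(1/\epsilon))$, and \eqref{eq:main} attains this order.
\end{theorem}
\begin{proof}
i) The lower bound is Theorem~\ref{th:main}. The map $A_\perp$ has $2n-1$ eigenvalues, each of modulus at least $\rho(A)$. Proposition~\ref{prop:det} with $d=2$ and $r=1$ gives $\rho(A)^{2n-1}\le6n$.

ii) We use a propagation estimate in the manner of \citet{Lieb}. Let $m=\lceil n/3\rceil$, so that $n-2m+1\ge(n-1)/3$. Let $\xi$ be the solution with $p(0)=0$. Let $\xi'$ be the solution with $p_i'(0)=\hat\ell_i$ for $i\le m$ and $p_i'(0)=0$ otherwise. Write $N_j(t)$ for the norm of $(\xi_i'-\xi_i)_{i\ge j}$.

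Gr\"onwall's inequality gives $N_m(t)\le\sqrt m\,e^{gt}$. For $j>m$ we have $N_j(0)=0$, and $(f_i)_{i\ge j}$ depends only on the agents $i\ge j-1$. Hence $N_j(t)\le g\int_0^tN_{j-1}$. Iterating $m$ times and evaluating at $t_0=m/(8g)$ yields
\[
\frac{N_{2m}(t_0)}{\sqrt m}\le\sum_{k\ge m}\frac{(m/8)^k}{k!}\le\frac87\,\frac{(m/8)^m}{m!}\le\frac17,
\]
where the last step uses $m!\ge e(m/e)^m$.

Suppose that $T(\epsilon)<t_0$. Then $p(t_0)=0$ and $\|p'(t_0)-\Pi p'(0)\|\le\sqrt m/8$. The $i$th block of $\Pi p'(0)$ is $\frac mn\hat\ell_i$. Restricting to the agents $i\ge2m$ and dividing by $\sqrt m$, we get
\[
\frac17+\frac18\ge\frac{\sqrt{m(n-2m+1)}}{n}\ge\frac13\sqrt{\frac{n-1}{n}}\ge\frac13\sqrt{\frac23}.
\]
The left side is below $0.27$ and the right side is above it. So $T(\epsilon)\ge t_0\ge n/(24g)$.

For a memoryless law, any two solutions satisfy $\|p'(t)-p(t)\|\ge e^{-gt}\|p'(0)-p(0)\|$. Take $p(0)=0$ and a nonzero $p'(0)\in\F^\perp$. For every $t>T(\epsilon)$ this gives $e^{-gt}\le\epsilon$.
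\end{proof}

Part ii) shows that the transient of length $O(n)$ in \eqref{eq:poisson} is unavoidable. It also shows that, for fixed $\epsilon\le1/8$, the single-anchor law \eqref{eq:anchor} already has the optimal order in $n$.

\section{Other Point Groups and Trees}\label{sec:groups}

The law \eqref{eq:main} uses one coordinate $y_i$ for each coordinate $x_i$ that must be averaged. We now show that this proportion is the exact threshold.

\begin{theorem}\label{th:threshold}
Let the agents \eqref{eq:int} move in $\R^d$ and interact over a path. Let $\Gamma$ act transitively, with $r=\dim\F\ge1$.
\begin{itemize}
\item[i)] If $2r\le d$, there is a law with all the properties stated in Theorem~\ref{th:main}.
\item[ii)] If $2r>d$ and $2^{(2r-d)n}>(6n)^r$, no admissible nonexpansive law is deadbeat in any number of rounds.
\end{itemize}
\end{theorem}
\begin{proof}
i) In the coordinates of Lemma~\ref{lem:coord}, pair the $j$th component $x_i^j$ of $x_i$ with the $j$th component $y_i^j$ of $y_i$, for $j\le r$. For each $j$, put $z_{2i-1}=(x_i^j-y_i^j)/\sqrt2$ and $z_{2i}=(x_i^j+y_i^j)/\sqrt2$, and let $I-A$ act on $z$ as $M$. Let $I-A$ vanish on the other $d-2r$ components of each $y_i$. Lemma~\ref{lem:nil} holds for this orthogonal direct sum, and the proof of Theorem~\ref{th:main} uses nothing else.

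ii) A deadbeat law has $\det A_\perp=1$, whereas Proposition~\ref{prop:det} gives $|\det A_\perp|<1$.
\end{proof}

\begin{example}
The vertices of a Platonic solid, with its symmetry group, have $d=3$ and $r=1$, so i) applies. The rotation group $\C_n$ of \citet{MZa} has $d=r=2$, so ii) applies for all $n\ge5$. More generally, for $d\in\{2,3\}$ and $n\ge13$, a nonexpansive deadbeat law on the path exists if and only if $r=1$.
\end{example}

If the gain is unrestricted, the number of rounds can be minimized exactly, on every tree. Gathering an average at the center of a tree and sending it back is a standard scheme with time-varying weights; see \citet{Hendrickx}. The next law does this with one fixed matrix and from an arbitrary initial state.

\begin{theorem}\label{th:tree}
Let the agents \eqref{eq:int} move in $\R^d$, let $\Gamma$ act transitively with $1\le r\le d/2$, and let $\G_I$ be any tree on $\V$, of diameter $D$. Then some admissible law, whose gain may grow with $n$, is deadbeat in $D$ rounds. No protocol that exchanges information only between neighbors, once per round, reaches $\Pi p(0)$ from every $p(0)$ in fewer rounds.
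\end{theorem}
\begin{proof}
After fewer than $D$ rounds, the position of one end of a longest path is independent of the initial position of the other end. Its block of $\Pi p(0)$ is not, which proves the lower bound.

For the construction, the pairing used in Theorem~\ref{th:threshold} reduces the problem to scalar $x_i$ and $y_i$. Let $h=\lfloor D/2\rfloor$. If $D$ is even, root the tree at its central vertex. If $D$ is odd, root the two sides of the central edge at its two endpoints. All depths are then at most $h$. Let $m_i$ be the size of the subtree of $i$, including $i$, and let $\mu_i$ be the mean of $x$ over it. Put $v_i=x_i+y_i$ if $i$ has children, and $v_i=x_i$ otherwise. Define
\[
f_i=\begin{cases}m_i(v_i-v_j),& j\text{ is the parent of }i,\\[2pt]
\frac{m_im_j}{n}(v_i-v_j),& i\text{ and }j\text{ are the two roots},\\[2pt]
0,& i\text{ is the only root}.\end{cases}
\]
With sums taken over the children $c$ of $i$, let $I-A$ be the map
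\[
x_i^+=x_i-f_i+\sum_cf_c,\qquad
y_i^+=\frac1{m_i}\Big(x_i-f_i+\sum_cm_cv_c\Big)-x_i^+ .
\]
It is linear and involves only neighbors.

A vertex without children has $y_i^+=0$. Hence $m_iv_i^+=x_i-f_i+\sum_cm_cv_c$ for every $i$. Summing the $x$-update over a subtree gives $m_i\mu_i^+=m_i\mu_i-f_i$. In particular $\bar x$ is conserved, as the $f_i$ of the roots sum to zero. Since $m_i\mu_i=x_i+\sum_cm_c\mu_c$, subtraction gives
\[
m_i(v_i^+-\mu_i^+)=\sum_cm_c(v_c-\mu_c).
\]
Vertices without children always have $v_i=\mu_i$. By induction on the height of the subtree, $v_i=\mu_i$ for all $i$ at all times $k\ge h$.

At those times, $\mu_i^+=\mu_j$ whenever $j$ is the parent of $i$. A single root always has $\mu_i=\bar x$, and two roots $i,j$ have $\mu_i^+=(m_i\mu_i+m_j\mu_j)/n=\bar x$. In both cases the roots have $\mu_i=\bar x$ from time $D-h$ on. A vertex of depth $l$ then has $\mu_i=\bar x$ from time $D-h+l\le D$ on. So for $k\ge D$ we have $x_i=m_i\mu_i-\sum_cm_c\mu_c=\bar x$. Also $y_i=v_i-x_i=0$ for vertices with children, and the other vertices have had $y_i=0$ since the first round. Thus $(I-A)^k=\Pi$.
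\end{proof}

For the spanning tree of $C_n$ and the group $\C_{nv}$, the minimum is therefore exactly $n-1$ rounds.

\section{Formation Maneuvering}

The moving-frame construction of \citet{MZa,MZb} carries over to the new planar laws. Suppose that all agents know a continuously differentiable translation $o(t)\in\R^2$, angle $\theta(t)$ and scale $\alpha(t)>0$. Put $c=p-\one\otimes o$ and $\mathcal R=I_n\otimes e^{\theta J}$. For an admissible $A$, define
\begin{equation}\label{eq:man}
u=-\mathcal RA\mathcal R^Tc+\one\otimes\dot o+\Big(I_n\otimes\big(\dot\theta J+\tfrac{\dot\alpha}{\alpha}I_2\big)\Big)c .
\end{equation}
This law uses the same links as $A$.

\begin{proposition}
Under \eqref{eq:man}, the moving-frame configuration $\zeta=\mathcal R^Tc/\alpha$ obeys $\dot\zeta=-A\zeta$. For the matrices of \eqref{eq:anchor} and \eqref{eq:main}, the error $\zeta(t)-\Pi\zeta(0)$ therefore satisfies the continuous-time bounds of Theorems~\ref{th:anchor} and~\ref{th:main}, respectively.
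\end{proposition}
\begin{proof}
The matrix $\Phi=I_n\otimes(\dot\theta J+\frac{\dot\alpha}{\alpha}I_2)$ commutes with $\mathcal R$, and $\dot c=-\mathcal RA\mathcal R^Tc+\Phi c$. Hence $\dot\zeta=-\Phi\zeta+\mathcal R^T\dot c/\alpha=-\Phi\zeta-A\zeta+\Phi\zeta$.
\end{proof}

\section{Conclusion}

The slow convergence of dihedral formation control on $n-1$ links comes from the gradient structure. When each agent uses its own index and mirror line, a memoryless law reaches the same limit at rate $1$. This rate is asymptotically optimal among nonexpansive linear laws, and the settling time has the optimal order among memoryless laws of bounded gain. For transitive point groups on long paths, the condition $2r\le d$ decides whether nonexpansive deadbeat control is possible.

Two questions remain open. We do not know whether a memoryless law of bounded gain that uses only reflection errors and one anchor can reach the projection at a rate independent of $n$. We also do not know the least number of rounds of a nonexpansive deadbeat law for $\C_{nv}$, which lies between $n-1$ and $2n-1$.

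{\small
\begin{thebibliography}{99}
\bibitem[Angel and Holroyd(2018)]{Angel} O.~Angel and A.~E. Holroyd. Perfect shuffling by lazy swaps. \emph{Electronic Communications in Probability}, 23, 2018.
\bibitem[Apers et~al.(2017)]{Apers} S.~Apers, F.~Ticozzi, and A.~Sarlette. Lifting Markov chains to mix faster: limits and opportunities. arXiv:1705.08253, 2017.
\bibitem[Bautista Villar et~al.(2026)]{Bautista} J.~Bautista Villar, J.~Zhao, N.~Ryzhov Rando, and H.~Garc\'ia de Marina. Planar formation control on trees is convex in lifted coordinates. arXiv:2612.21932, 2026.
\bibitem[Boyd et~al.(2006)]{Boyd} S.~Boyd, P.~Diaconis, J.~Sun, and L.~Xiao. Fastest mixing Markov chain on a path. \emph{American Mathematical Monthly}, 113(1):70--74, 2006.
\bibitem[Castro and Cox(2001)]{Castro} C.~Castro and S.~J. Cox. Achieving arbitrarily large decay in the damped wave equation. \emph{SIAM Journal on Control and Optimization}, 39(6):1748--1755, 2001.
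\bibitem[Chen et~al.(2016)]{Chen} X.~Chen, M.-A. Belabbas, and T.~Ba\c{s}ar. Voltage graphs and cluster consensus with point group symmetries. arXiv:1601.06346, 2016.
\bibitem[Diaconis et~al.(2000)]{DHN} P.~Diaconis, S.~Holmes, and R.~M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Annals of Applied Probability}, 10(3):726--752, 2000.
\bibitem[Hendrickx et~al.(2012)]{Hendrickx} J.~M. Hendrickx, R.~M. Jungers, A.~Olshevsky, and G.~Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. arXiv:1211.6324, 2012.
\bibitem[Krick et~al.(2009)]{Krick} L.~Krick, M.~E. Broucke, and B.~A. Francis. Stabilisation of infinitesimally rigid formations of multi-robot networks. \emph{International Journal of Control}, 82(3):423--439, 2009.
\bibitem[Lieb and Robinson(1972)]{Lieb} E.~H. Lieb and D.~W. Robinson. The finite group velocity of quantum spin systems. \emph{Communications in Mathematical Physics}, 28:251--257, 1972.
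\bibitem[Martinez and Zelazo(2025a)]{MZa} Z.~Martinez and D.~Zelazo. Formation control via rotation symmetry constraints. arXiv:2510.00676, 2025.
\bibitem[Martinez and Zelazo(2025b)]{MZb} Z.~Martinez and D.~Zelazo. Symmetry-based formation control on cycle graphs using dihedral point groups. arXiv:2512.06733, 2025.
\bibitem[Olshevsky(2014)]{Olshevsky} A.~Olshevsky. Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186, 2014.
\bibitem[Robichon et~al.(2026)]{Robichon} G.~Robichon, C.~Monthus, and W.~Krauth. Markov chains at the onset of non-reversibility. arXiv:2609.05183, 2026.
\bibitem[Sundaram and Hadjicostis(2007)]{Sundaram} S.~Sundaram and C.~N. Hadjicostis. Finite-time distributed consensus in graphs with time-invariant topologies. In \emph{American Control Conference}, 2007.
\bibitem[Zelazo et~al.(2025)]{Forced} D.~Zelazo, S.~Tanigawa, and B.~Schulze. Forced symmetric formation control. \emph{IEEE Transactions on Control of Network Systems}, 12(2):1415--1426, 2025.
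\bibitem[Zhao et~al.(2026)]{ZhaoWu} J.~Zhao, Y.~Wu, and H.~Garc\'ia de Marina. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595, 2026.
\bibitem[Zhao and Zelazo(2019)]{ZhaoZelazo} S.~Zhao and D.~Zelazo. Bearing rigidity theory and its applications for control and estimation of network systems. \emph{IEEE Control Systems Magazine}, 39(2):66--83, 2019.
\end{thebibliography}}

\end{document}
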